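\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\K}{\mathcal{K}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Harmonic Means, Universality and a Short Analysis of\\ Adaptive Normalized Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Levy (2017) showed that dividing gradients by a power of their norm, and weighting the iterates accordingly, gives methods that exploit smoothness without being told about it. We give one short, self-contained proof of his four offline theorems, including the linear rate for smooth strongly-convex objectives. Every rate is obtained with the same or a better constant. The proof rests on the fact that the \emph{harmonic mean} of the gradient norms is an ordinary mean under the weights that define the output. Smoothness then enters only once, in an inequality that does not involve the update rule, and each fast rate follows by cancelling a common factor.
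\end{abstract}

\section{Introduction}

The right learning rate for gradient descent depends on the regularity of the objective. It should decay when the objective is merely Lipschitz, and stay constant when it is smooth. A method is called \emph{universal} if it performs well in both cases without knowing which one it faces.

The main result of \citet{levy} is that two normalized methods, $\text{AdaNGD}_k$ and $\text{SC-AdaNGD}_k$, are universal for $k=1,2$, and obey bounds in terms of a harmonic sum of gradient norms. It is stated in four parts, his Theorems 2.1, 2.2, 3.1 and 3.2. The proof is a reduction to online learning with seven auxiliary statements: two regret bounds, two conversion lemmas, two summation lemmas and a smoothness lemma. Each of the four smooth rates then has its own argument, which goes through a regret bound a second time to control the gradient norms. We prove all four parts, for the same algorithms and outputs, from two lemmas of a few lines each.

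\paragraph{Convex setting:} A single argument for $k=1,2$ gives the data dependent bounds, the general rate $\sqrt2GD/\sqrt T$ and the smooth rate $4\beta D^2/T$ (Thm.~\ref{thm:cvx}).\footnote{In the smooth part of Levy's Theorem 2.1, the intermediate expression is printed with $D\sqrt T$, while his proof gives $D\sqrt{2T}$. We prove the latter. Appendix~\ref{app:misprint} shows that the printed version is false. The rate is unaffected.}

\paragraph{Strongly-convex setting:} We obtain the data dependent bounds, the general $O(\log T/T)$ rate, and both smooth rates with smaller constants (Thm.~\ref{thm:sc}).

The simplification comes from working with two numbers: the weighted average $\eps$ of the errors at the query points, and the harmonic mean $m$ of the gradient norms. The textbook analysis of gradient descent bounds $\eps$ in terms of $m$. In the other direction,
\[
m\le G\quad\text{in general},\qquad\qquad m^2\le 2\beta\eps\quad\text{in the smooth case},
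\]
for \emph{any} sequence of query points. Combining the two directions gives every rate. No surrogate losses are needed, and the smooth case requires no further analysis of the iterates.

Sections~\ref{sec:cvx} and~\ref{sec:sc} treat convex and strongly-convex objectives. Section~\ref{sec:ext} records some by-products, and Section~\ref{sec:disc} closes with a discussion. The entire proof is in Appendices~\ref{app:cvx} and~\ref{app:sc}.

\subsection{Related Work}

The closest simplification we know of is due to \citet{orabona}, who extends the convex case with $k=1$ to arbitrary online learners and to H\"older smoothness. His proof invokes the regret bound twice, and links the two uses through the inequalities between harmonic, geometric and arithmetic means. It does not treat $k=2$ or strong convexity. A short geometric argument for normalized gradient descent appears in \citet[Section 3.2.3]{nesterov} and \citet{grimmer}; see also \citet[Theorem 2]{dowg}. It bounds the best iterate rather than the weighted output. \citet{takezawa} study the last iterate.

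Our ingredients are classical. Lemma~\ref{lem:gd} is the telescoping argument of \citet{zinkevich} and \citet{hak}, with varying curvature as in \citet{bhr}. \citet{grimmerli} develop its strongly-convex case for arbitrary weights. Our estimates of the two resulting sums are also standard \citep{auer,hak,mcmahan}. Bounding gradients by errors and then solving for the error is familiar for uniform averages \citep{srebro,lyc}. For $k=2$, the inequality $m^2\le2\beta\eps$ is a rearrangement of the first step in Levy's own smooth-case calculations. What we add is the observation that, through identity~\eqref{eq:mean}, this one inequality holds for both values of $k$ and replaces all four calculations.

Other algorithms are universal as well. \citet{hazankakade} derive the rates of the Polyak step size in all four regimes from one inequality; that step size uses the optimal value. \citet{zhao} design a universal method for strongly-convex objectives that is accelerated in the smooth case.

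\subsection{Preliminaries}

\paragraph{Notation:} $\K\subseteq\reals^d$ is closed and convex, $\Pi_\K$ is the Euclidean projection, and $x^*$ minimizes the convex function $f$ over $\K$. We write $\nabla f(x)$ for a (sub)gradient, and $G$ for a bound on its norm over $\K$. For $H\ge0$, the function is $H$-strongly-convex if
\begin{equation}\label{eq:sc}
f(y)\ge f(x)+\nabla f(x)^\top(y-x)+\tfrac H2\|y-x\|^2\qquad\forall x,y\in\K,
\end{equation}
so $H=0$ is plain convexity. The \emph{smooth case} means that $x^*$ minimizes $f$ over all of $\reals^d$, and
\begin{equation}\label{eq:smooth}
f(y)\le f(x)+\nabla f(x)^\top(y-x)+\tfrac \beta2\|y-x\|^2\qquad\forall x,y\in\reals^d.
\end{equation}
These are the hypotheses under which Levy's fast rates are proved (see his Lemma A.2). We set $\gamma=H/\beta$. Sums over $t$ run from $1$ to $T$.

\subsubsection{Weighted Gradient Descent}

\begin{algorithm}[t]
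\caption{Common form of $\text{AdaNGD}_k$ and $\text{SC-AdaNGD}_k$ \citep{levy}}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: horizon $T$, point $x_1\in\K$, exponent $k$, a rule for choosing $\lambda_t>0$
\FOR{$t=1,\ldots,T$}
\STATE $g_t=\nabla f(x_t),\qquad w_t=\|g_t\|^{-k},\qquad W_t=w_1+\dots+w_t$
\STATE $x_{t+1}=\Pi_\K\left(x_t-w_tg_t/\lambda_t\right)$
\ENDFOR
\STATE \textbf{Return}: $\bar x_T=\sum_t p_tx_t$, where $p_t=w_t/W_T$
\end{algorithmic}
\end{algorithm}

Both methods are instances of Algorithm~\ref{alg}, and differ only in the inverse learning rate $\lambda_t$. A point with $g_t=0$ is optimal and can be returned at once, so we assume $g_t\ne0$. Define
\[
\delta_t=f(x_t)-f(x^*),\qquad r_t=\|x_t-x^*\|,\qquad \eps=\sum_t p_t\delta_t .
\]
By Jensen's inequality $f(\bar x_T)-f(x^*)\le\eps$, so it suffices to bound $\eps$. We use the update rule only through the following standard estimate (proved in Appendix~\ref{app:gd}).

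\begin{lemma}\label{lem:gd}
If $f$ is $H$-strongly-convex with $H\ge0$, then, setting $\lambda_0=0$,
\[
2W_T\,\eps\;\le\;\sum_t(\lambda_t-\lambda_{t-1}-Hw_t)\,r_t^2+\sum_t\frac{w_t^2\|g_t\|^2}{\lambda_t}.
\]
\end{lemma}

\section{AdaNGD for Convex Functions}\label{sec:cvx}

We begin with a lemma for general $k$, which serves both algorithms, and then specialize to $k=1,2$. Let
\[
m=\left(\frac{T}{W_T}\right)^{1/k},
\]
so that $m^k$ is the harmonic mean of $\|g_1\|^k,\ldots,\|g_T\|^k$. Clearly $m\le G$. Since $p_t\|g_t\|^k=1/W_T$ for every $t$, this harmonic mean is also an average under the output weights:
\begin{equation}\label{eq:mean}
m^k=\sum_t p_t\|g_t\|^k .
\end{equation}
It can therefore be compared with $\eps$ term by term.

\begin{lemma}\label{lem:key}
Let $0<k\le2$, and let $x_1,\ldots,x_T\in\K$ be any points with nonzero gradients. In the smooth case,
\[
m^2\le2\beta\eps .
\]
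In particular, if $\eps\le cm$ for some $c>0$, then $cm\le2\beta c^2$.
\end{lemma}
\begin{proof}[Proof sketch]
Average the inequality $\|g_t\|^2\le2\beta\delta_t$ with the weights $p_t$ and use~\eqref{eq:mean}. See Appendix~\ref{app:key}.
\end{proof}

Suppose $\K$ has diameter $D>0$. Then $\text{AdaNGD}_k$ is Algorithm~\ref{alg} with
\[
\lambda_t=\frac{\sqrt{2V_t}}{D},\qquad V_t=\sum_{\tau=1}^t w_\tau^2\|g_\tau\|^2 .
\]

\begin{theorem}[Levy's Theorems 2.1 and 2.2]\label{thm:cvx}
For convex $f$ and $k\in\{1,2\}$, the output of $\text{AdaNGD}_k$ satisfies
\[
f(\bar x_T)-f(x^*)\le\frac{\sqrt2\,Dm}{\sqrt T}\le\frac{\sqrt2\,GD}{\sqrt T}.
\]
In the smooth case it also satisfies
\[
f(\bar x_T)-f(x^*)\le\frac{\sqrt2\,Dm}{\sqrt T}\le\frac{4\beta D^2}{T}.
\]
\end{theorem}
\begin{proof}[Proof sketch]
Lemma~\ref{lem:gd} gives $\eps\le cm$ with $c=D\sqrt{2/T}$. The two rates are $cG$ and $2\beta c^2$. See Appendix~\ref{app:thmcvx}.
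\end{proof}

The middle expression equals $\sqrt{2D^2T}\big/\sum_t\|g_t\|^{-1}$ for $k=1$, and $\sqrt{2D^2}\big/\sqrt{\sum_t\|g_t\|^{-2}}$ for $k=2$. These are Levy's data dependent bounds.

\section{AdaNGD for Strongly Convex Functions}\label{sec:sc}

Now let $H>0$, with no assumption on the diameter. $\text{SC-AdaNGD}_k$ is Algorithm~\ref{alg} with $\lambda_t=HW_t$. Its guarantee involves the quantity
\[
L=1+\log\big(G^kW_T\big),\qquad\text{where } W_T=\sum_t\|g_t\|^{-k}.
\]

\begin{theorem}[Levy's Theorems 3.1 and 3.2]\label{thm:sc}
For $H$-strongly-convex $f$ and $k\in\{1,2\}$, the output of $\text{SC-AdaNGD}_k$ satisfies
\[
f(\bar x_T)-f(x^*)\le\frac{G^{2-k}L}{2HW_T}\le\frac{G^2(1+\log T)}{2HT}.
\]
In the smooth case it also satisfies
\[
f(\bar x_T)-f(x^*)\le
\begin{cases}
\dfrac{\beta G^2(1+\log T)^2}{2H^2T^2}, & k=1,\\[3mm]
\dfrac{eG^2}{2H}\max\{1,\gamma T\}\,e^{-\gamma T}, & k=2.
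\end{cases}
\]
\end{theorem}
\begin{proof}[Proof sketch]
The first sum in Lemma~\ref{lem:gd} vanishes and the second is logarithmic. For $k=1$ we again reach a bound of the form $\eps\le cm$. For $k=2$, Lemma~\ref{lem:key} gives $L\ge\gamma T$. See Appendix~\ref{app:sc}.
\end{proof}

For $k=1$ the smooth bound is half of Levy's. For $k=2$ it has $e\max\{1,\gamma T\}$ where his has $3(1+\gamma T)$. The proof also settles two small points in the original. It covers the range $e^{\gamma T}<3$, which is set aside there. It also avoids the last step of the $k=1$ argument, which replaces $\log(GW_T)$ by the smaller number $\log T$.

\textbf{Intuition:} In three of the four cases the bound on $\eps$ is linear in $m$, so $m^2\le2\beta\eps$ can be solved for $m$ and gives a polynomial rate. For $\text{SC-AdaNGD}_2$ the bound is $\eps\le m^2L/(2HT)$, and $m^2$ cancels entirely. What remains is a lower bound on the \emph{logarithm} of $W_T$ that is linear in $T$.

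\section{Extensions}\label{sec:ext}

The remarks in this section are not used in the proofs of the theorems.

\textbf{Intermediate exponents:} Theorem~\ref{thm:cvx} holds for every $k\in[1,2]$. Indeed, concavity gives $V_T=\sum_t w_t^{2-2/k}\le T(W_T/T)^{2-2/k}$. Hence $\sqrt{V_T}/W_T\le m/\sqrt T$, which is the only step of the proof that uses $k\in\{1,2\}$.

\textbf{Unbounded gradients:} The proof of the linear rate uses $G$ only through $W_1\ge G^{-2}$. That rate therefore holds with $\|g_1\|$ in place of $G$. In particular it applies to $\K=\reals^d$, where no strongly-convex function is Lipschitz.

\textbf{H\"older smoothness:} Suppose that $\|g_t\|^2\le C\delta_t^q$ for all $t$, with $0<q<1$. This holds with $q=2\nu/(1+\nu)$ when $\nabla f$ is $\nu$-H\"older on $\reals^d$, $0<\nu<1$, and $x^*$ is a global minimizer \citep[Corollary 1]{orabona}. For $\text{SC-AdaNGD}_2$, identity~\eqref{eq:mean} and concavity give $m^2\le C\eps^q$, so $\eps^{1-q}\le CL/(2HT)$. Put $\ell=1+(\log T)/(1-q)$. Use the last inequality if $L\le\ell$, and~\eqref{eq:ell} below otherwise. In both cases $\eps=\tilde O(T^{-1/(1-q)})$, so the unchanged algorithm attains the rate $\tilde O(T^{-(1+\nu)/(1-\nu)})$.

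\section{Discussion}\label{sec:disc}

The universality of these methods splits into two independent facts. The update rule bounds the averaged error by the harmonic mean of the gradient norms, whether or not the objective is smooth. In the smooth case, the output weights bound that harmonic mean by the averaged error, whatever the update rule.

We have not revisited Levy's stochastic extension, Lazy SGD. Also, as in the original, the fast rates need the global minimizer to lie in $\K$. Otherwise the gradient does not vanish at $x^*$, and Lemma~\ref{lem:key} fails.

\newpage
\appendix

\section{Proofs for Section~\ref{sec:cvx} (Convex Case)}\label{app:cvx}

\subsection{Proof of Lemma~\ref{lem:gd}}\label{app:gd}
\begin{proof}
Projection onto $\K$ does not increase the distance to $x^*$, and~\eqref{eq:sc} gives $g_t^\top(x_t-x^*)\ge\delta_t+\frac H2r_t^2$. Hence
\[
\lambda_tr_{t+1}^2\le\lambda_t\Big\|x_t-x^*-\frac{w_tg_t}{\lambda_t}\Big\|^2
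\le(\lambda_t-Hw_t)\,r_t^2-2w_t\delta_t+\frac{w_t^2\|g_t\|^2}{\lambda_t}.
\]
Sum over $t$, and use $\sum_tw_t\delta_t=W_T\eps$ and $\sum_t\lambda_tr_{t+1}^2\ge\sum_t\lambda_{t-1}r_t^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}
\begin{proof}
By global minimality and~\eqref{eq:smooth}, $f(x^*)\le f(x_t-g_t/\beta)\le f(x_t)-\|g_t\|^2/(2\beta)$. Thus $\|g_t\|^2\le2\beta\delta_t$. By~\eqref{eq:mean} and the convexity of $u\mapsto u^{2/k}$,
\[
m^2=\Big(\sum_tp_t\|g_t\|^k\Big)^{2/k}\le\sum_tp_t\|g_t\|^2\le2\beta\eps .
\]
If $\eps\le cm$, dividing by $m$ gives $m\le2\beta c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cvx}}\label{app:thmcvx}
\begin{proof}
Apply Lemma~\ref{lem:gd} with $H=0$. The sequence $\lambda_t$ is increasing, $r_t\le D$, and
\[
\frac{w_t^2\|g_t\|^2}{\lambda_t}=\frac{D^2(\lambda_t^2-\lambda_{t-1}^2)}{2\lambda_t}\le D^2(\lambda_t-\lambda_{t-1}).
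\]
So each of the two sums is at most $D^2\lambda_T$, and $\eps\le D\sqrt{2V_T}/W_T$. We have $V_T=T$ for $k=1$ and $V_T=W_T$ for $k=2$, so in both cases $\sqrt{V_T}/W_T=m/\sqrt T$. Thus $\eps\le cm$ with $c=D\sqrt{2/T}$. Finally $cm\le cG$, and in the smooth case $cm\le2\beta c^2=4\beta D^2/T$ by Lemma~\ref{lem:key}.
\end{proof}

\section{Proof for Section~\ref{sec:sc} (Strongly Convex Case)}\label{app:sc}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
With $\lambda_t=HW_t$, the first sum in Lemma~\ref{lem:gd} vanishes. For $t\ge2$ we have $w_t/W_t=1-W_{t-1}/W_t\le\log(W_t/W_{t-1})$. Since also $W_1\ge G^{-k}$,
\begin{equation}\label{eq:log}
2HW_T\,\eps\le\sum_t\|g_t\|^{2-k}\frac{w_t}{W_t}\le G^{2-k}\Big(1+\log\frac{W_T}{W_1}\Big)\le G^{2-k}L .
\end{equation}
For any $\ell\le L$ we have $L\le\max\{1,\ell\}(1+L-\ell)\le\max\{1,\ell\}e^{L-\ell}$. As $e^L=eG^kW_T$, this gives
\begin{equation}\label{eq:ell}
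\eps\le\frac{G^{2-k}L}{2HW_T}\le\frac{G^2}{2H}\max\{1,\ell\}\,e^{1-\ell}\qquad\text{for every }\ell\le L .
\end{equation}

\emph{General case.} Since $G^kW_T\ge T$, we may take $\ell=1+\log T$ in~\eqref{eq:ell}.

\emph{Smooth case, $k=2$.} Lemma~\ref{lem:key} and~\eqref{eq:log} give $T=W_Tm^2\le2\beta W_T\eps\le L/\gamma$. So we may take $\ell=\gamma T$ in~\eqref{eq:ell}.

\emph{Smooth case, $k=1$.} The sum in~\eqref{eq:log} equals $\sum_t1/W_t\le\sum_tG/t\le G(1+\log T)$. Thus $\eps\le cm$ with $c=G(1+\log T)/(2HT)$, and Lemma~\ref{lem:key} gives $\eps\le2\beta c^2$.
\end{proof}

\section{The Misprinted Constant}\label{app:misprint}

This appendix is not part of the proof. It shows that the inequality $f(\bar x_T)-f(x^*)\le D\sqrt T/W_T$ can fail for $\text{AdaNGD}_1$ in the smooth case.

Let $\K$ be the triangle with vertices $(0,0)$, $(1,0)$ and $x_1=(3/4,\sqrt7/4)$, so that $D=1$. Let $f(u,v)=\max\{0,\,u,\,\sqrt7v-u\}$, which attains its global minimum $0$ at the origin. With $T=3$ the algorithm produces
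\[
g_1=(-1,\sqrt7),\qquad x_2=(1,0),\qquad x_3=(1/2,0),\qquad g_2=g_3=(1,0).
\]
Since $f(u,v)\ge u$,
\[
W_3\,f(\bar x_3)\ge\frac{3}{4\sqrt8}+1+\frac12>1.76>\sqrt3 .
\]
To make the example smooth, replace $f$ by its Moreau envelope $f_\mu(x)=\min_y\{f(y)+\|x-y\|^2/(2\mu)\}$. This function is convex and $(1/\mu)$-smooth, and attains its global minimum $0$ at the origin. Because $f$ is affine near each of $x_1,x_2,x_3$, the three gradients are unchanged for small $\mu$, and so is the run. As $f_\mu(\bar x_3)\to f(\bar x_3)$ when $\mu\to0$, the strict inequality persists.

\end{document}
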